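# Local Polynomial Estimation of Diverging Degree for Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Masry and Fan proved joint asymptotic normality of local polynomial estimators of fixed degree $p$ for mixing data. We let $p$ grow almost as fast as the local sample size $nh$. We consider finitely many derivatives at an interior point, a Lipschitz design density and kernels of beta type, under moment and bivariate density conditions like theirs. Centered at the fit to the noiseless responses, the estimators remain asymptotically normal for $p\le (nh)^{1-\epsilon}$ under summable $\rho$-mixing, and for $p\le nh/(\log n)^{35}$ under geometric strong mixing. For a class of mixing processes with eight conditional moments and bounded conditional densities of finite range, normality holds whenever $p=o(nh)$, and this condition cannot be relaxed. That class covers prediction of Gaussian ARMA series with positive spectral density. As $p\to\infty$, the limiting covariance does not depend on the kernel.

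*Key words and phrases.* Asymptotic normality, diverging degree, mixing processes, orthogonal polynomials.

## 1 Introduction

The basic limit theorem for local polynomial regression with dependent data is due to Masry and Fan (1993). It has been extended to several regressors (Masry, 1996), random fields (Hallin, Lu and Tran, 2004) and near epoch dependence (Lu and Linton, 2007). Conditions linking the bandwidth to the mixing rate were relaxed by Bosq, Merlevède and Peligrad (1999) for densities and by El Machkouri, Es-Sebaiy and Ouassou (2017) for local linear fits. These results keep the degree fixed, although the degree is also a smoothing parameter (Hall and Racine, 2015).

Growing degrees are studied in the theory of series estimators. For polynomials and $n$ independent observations, Newey (1997) needs $p^3/n\to0$ and Belloni, Chernozhukov, Chetverikov and Kato (2015) need $p^2\log p/n\to0$. Chen and Christensen (2015) treat $\beta$-mixing regressors with martingale difference errors, again with $p$ below $\sqrt n$. These arguments need the design matrix to be close to its mean. In a local fit this fails once $p$ is much larger than $\sqrt{nh}$; see Remark 3.

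Let $\{(X_i,Y_i)\}$ be stationary, with $m(x)=E(Y_0|X_0=x)$. Let $\hat\beta_0,\dots,\hat\beta_p$ minimize
$$\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x)^j\Big)^2K\Big(\frac{X_i-x}{h}\Big),$$
and put $\hat m^{(\nu)}=\nu!\hat\beta_\nu$. Following Masry and Fan, we center at $\hat m_*^{(\nu)}$, the same statistic computed from the responses $m(X_i)$. For a fixed $d$, define
$$b=h/p,\qquad T_{n,\nu}=b^\nu(\hat m^{(\nu)}-\hat m_*^{(\nu)}),\qquad \boldsymbol T_n=(T_{n,0},\dots,T_{n,d})^T .$$

We show that their normal approximation to $\sqrt{nb}\,\boldsymbol T_n$ remains valid far beyond $p=\sqrt{nh}$. Under the regularity assumptions of Condition 1, it holds up to $(nh)^{1-\epsilon}$ at their $\rho$-mixing rate, and up to $nh$ divided by a power of $\log n$ under geometric strong mixing. Under the additional Condition 3 it holds for all $p=o(nh)$, and it fails beyond this range already for Gaussian errors. The errors may depend on later regressors, as in prediction, so one cannot condition on the design.

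Two lemmas replace conditioning. Lemma 5 bounds the orthonormal polynomials of the empirical design near the center of the window. Lemma 7 shows that weights depending only on the unordered design behave, in mean square, like constants.

Several ideas are borrowed:

- Rakhmanov (2007) established interior stability of polynomials of high degree on equispaced nodes.
- Lemma 2 follows Mastroianni and Totik (2000).
- The integration by parts in Lemma 5 is familiar for smooth weights (Bonan and Clark, 1990).
- Lemma 6 and its application use the compactness and comparison arguments of Lubinsky (2008, 2009), with a local step in the spirit of Kovrijkine (2001).
- Lemma 7 starts from an identity of the Nguyen and Zessin (1979) type.

Section 2 reduces the estimator to a sum with deterministic weights. Section 3 gives the limit theorem and its converse.

## 2 Convergence to the Equivalent Kernel

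### 2.1 Preliminaries

Throughout, $p=p_n\ge\max(d,1)$ and $h\to0$. Except in Theorem 5 we assume $nb\to\infty$, that is, $p=o(nh)$. Let $f$ be the density of $X_0$, and write
$$N=nh,\quad L=\log N,\quad U_i=\frac{X_i-x}h,\quad \varepsilon_i=Y_i-m(X_i),\quad \sigma^2(y)=E(\varepsilon_0^2|X_0=y).$$
On $[-1,1]$ define
$$\hat\mu=\frac1N\sum_{i=1}^nK(U_i)\delta_{U_i},\qquad d\mu=K(u)f(x+hu)\,du,\qquad \xi(Q)=\frac1N\sum_{i=1}^nK(U_i)Q(U_i)\varepsilon_i .$$
For a measure $\lambda$ with more than $p$ support points, let $\phi^\lambda_\nu$ be the polynomial of degree at most $p$ such that
$$\int\phi_\nu^\lambda Q\,d\lambda=p^{-\nu}Q^{(\nu)}(0)\qquad\text{whenever }\deg Q\le p. \tag{2.1}$$
We write $\hat\phi_\nu,\phi_\nu,\phi_\nu^K$ when $\lambda$ is $\hat\mu,\mu,K(u)du$. The normal equations give $T_{n,\nu}=\xi(\hat\phi_\nu)$.

The rescaled equivalent kernel is $g_\nu=K\phi_\nu^K/p$. Let $\boldsymbol S=(\int u^{j+k}K)_{j,k\le p}$ and $\tilde{\boldsymbol S}=(\int u^{j+k}K^2)_{j,k\le p}$. For $\nu,\nu'\le d$ put
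$$(\boldsymbol V_p)_{\nu\nu'}=p\int g_\nu g_{\nu'}=\frac{\nu!\,\nu'!}{p^{\nu+\nu'+1}}(\boldsymbol S^{-1}\tilde{\boldsymbol S}\boldsymbol S^{-1})_{\nu\nu'},\qquad \boldsymbol\Gamma_{\nu\nu'}=\frac1{2\pi}\int_{-1}^1(it)^\nu(-it)^{\nu'}dt .$$
Both matrices are positive definite.

As usual, $\alpha(\ell)$ is the supremum of $|P(AB)-P(A)P(B)|$ over events $A$ of the past up to time $0$ and $B$ of the future from time $\ell$. The maximal correlation of these two $\sigma$-fields is $\rho(\ell)$, and $\alpha(\ell)\le\rho(\ell)/4$.

### 2.2 Results

Let $J$ be a compact interval with $x$ in its interior.

**Condition 1.**

i) $K(u)=(1-u^2)^\kappa K_0(u)$ on $[-1,1]$ and $K=0$ elsewhere, where $\kappa\ge0$ and $K_0$ is positive and Lipschitz.

ii) The density $f$ is positive and Lipschitz on $J$, and $\sigma^2$ is continuous at $x$. Also $\sup_{y\in J}E(\varepsilon_0^2I\{|\varepsilon_0|>M\}|X_0=y)\to0$ as $M\to\infty$.

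iii) For all $\ell\ge1$ and Borel sets $A,B\subset J$,
$$E[(1+|\varepsilon_0|)(1+|\varepsilon_\ell|);X_0\in A,X_\ell\in B]\le C|A||B|.$$

iv) Either $\sum\rho(\ell)<\infty$; or $E(|\varepsilon_0|^\tau|X_0=y)$ is bounded on $J$ for some $\tau>2$, and $\alpha(\ell)=O(\ell^{-a})$ with $a>(2\tau-2)/(\tau-2)$.

The rates in iv) are those of Masry and Fan. Part iii) follows from their assumption (2.10) when $EY_0^2<\infty$ and $m$ is bounded on $J$. Parts i) and ii) ask for more regularity than they do. Part i) admits the uniform, triangular, Epanechnikov, biweight and tricube kernels.

For unbounded $p$ we need one of the next two conditions.

**Condition 2.** In the $\rho$-mixing case, $p\le N^{1-\epsilon}$ for some $\epsilon>0$. In the strongly mixing case, $s_n=\lfloor(nb)^{1/2}L^{-16}\rfloor\ge1$ and $npL^2\alpha(s_n)/s_n\to0$.

**Condition 3.** There are an integer $k$ and an auxiliary sequence $\{W_i\}$ with the following properties.

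i) $\{(X_i,W_i)\}$ is stationary, with either $\sum\rho(\ell)<\infty$ or $\alpha(\ell)=O(\ell^{-a})$ for some $a>4$.

ii) $Y_i$ is a fixed function of $\{(X_j,W_j):|j-i|\le k\}$, and $E(\varepsilon_0^8|X_0=y)$ is bounded on $J$.

iii) The law of $X_0$ given all $W_j$ and all $X_j$ with $j\ne0$ depends only on the variables with $|j|\le k$. On $J$ it has a density bounded by a constant.

**Theorem 1.** *Assume Condition 1.*

a) *Let $Z_i=\eta(X_i,Y_i)g(U_i)$, where $g\in L^2$ vanishes off $[-1,1]$ and $|\eta(X_i,Y_i)|\le C(1+|\varepsilon_i|)$ when $X_i\in J$. Uniformly in $\eta$ and $g$,*
$$\sum_{\ell\ge1}|\operatorname{cov}(Z_0,Z_\ell)|=o(h)\|g\|_2^2 .$$

b) *$\boldsymbol V_p\to\boldsymbol\Gamma$ as $p\to\infty$.*

**Theorem 2.** *Assume Condition 1. Suppose that $p$ is bounded, or that Condition 2 holds, or that Condition 3 holds. Then the fit is unique with probability tending to one, and for $\nu\le d$,*
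$$\sqrt{nb}\,T_{n,\nu}=\frac1{f(x)\sqrt{nb}}\sum_{i=1}^ng_\nu(U_i)\varepsilon_i+o_P(1).$$
*Moreover $\int|\hat\phi_\nu|d\hat\mu=O_P(\mathcal L_n)$, where $\mathcal L_n=\log(ep)$ under Condition 2 and $\mathcal L_n=\sqrt p$ otherwise.*

### 2.3 Proofs

Constants $c,C>0$ do not depend on $n$, which is taken large. The quoted probability inequalities are stated in Lemma 8 at the end of the paper. Put $\omega(u)=|u|+1/p$.

**Lemma 1.** *Let $P_0,\dots,P_{p+1}$ be the orthonormal polynomials of a measure $\lambda$ on $[-1,1]$. Suppose that, for $\nu\le d$ and $j\in\{p,p+1\}$,*
$$\int(\phi^\lambda_\nu)^2d\lambda\le Cp,\qquad |P_j^{(\nu)}(0)|\le Cp^\nu,\qquad \int P_j^2\omega^{-1}d\lambda\le C\log(ep). \tag{2.2}$$
*Then*
$$\int\omega(\phi_\nu^\lambda)^2d\lambda\le C\log(ep). \tag{2.3}$$

*Proof.* Differentiating the Christoffel–Darboux formula gives
$$u\phi^\lambda_\nu(u)=\frac\nu p\phi^\lambda_{\nu-1}(u)+a_pp^{-\nu}\{P_{p+1}(u)P_p^{(\nu)}(0)-P_p(u)P_{p+1}^{(\nu)}(0)\},\qquad|a_p|\le1 .$$
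Now use $\omega\le2u^2/\omega+2/p$ and $1/\omega\le p$. □

Let $\pi_j$ be the orthonormal polynomials of $\mu$. Orthonormal Jacobi polynomials are uniformly bounded on compact subsets of $(-1,1)$. By Korous's theorem (Szegő, 1975, Theorem 7.1.3), this persists when the weight is multiplied by a positive Lipschitz factor. The bound depends on that factor only through its minimum and Lipschitz constant.

Hence $|\pi_j|\le C$ on $[-\frac12,\frac12]$, and Bernstein's inequality gives $|\pi_j^{(\nu)}(0)|\le C(j+1)^\nu$. Since $\phi_\nu=p^{-\nu}\sum_{j\le p}\pi_j^{(\nu)}(0)\pi_j$, the bounds (2.2) and (2.3) hold for $\mu$, and likewise for $K(u)du$. Also
$$|\phi_\nu|+|\phi_\nu^K|\le Cp\quad\text{on }[-\tfrac12,\tfrac12]. \tag{2.4}$$

**Proof of Theorem 1.** a) Take $\|g\|_2=1$. Condition 1(iii) gives $|\operatorname{cov}(Z_0,Z_\ell)|\le Ch^2$. By dominated convergence, it suffices to find a second bound $c_\ell h$ with $\sum c_\ell<\infty$. Under $\rho$-mixing, take $c_\ell=C\rho(\ell)$.

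Under strong mixing, split $g$ along the sets $A_j=\{2^{j-1}<|g|\le2^j\}$, which satisfy $|A_j|\le\min(2,4^{1-j})$. Put $v=h^2|A_j||A_{j'}|$. By Condition 1(iii) and Lemma 8(a), the covariance of pieces $j$ and $j'$ has modulus at most
$$C2^{j+j'}\min\{v,\alpha(\ell)^{1-2/\tau}v^{1/\tau}\}\le C2^{j+j'}\alpha(\ell)^{t(1-2/\tau)}v^{\beta},\qquad\beta=1-t(1-1/\tau),$$
for any $t\in(0,1)$. For $t$ slightly below $\tau/(2\tau-2)$ we have $\beta>1/2$ and $at(1-2/\tau)>1$. Then $\sum_j2^j|A_j|^\beta\le C$, and summing over $j,j'$ gives the bound.

b) Let $\mathcal K_p$ be the reproducing kernel of degree $p$ for $K(u)du$. For weights that are positive almost everywhere on $[-1,1]$, and positive and continuous at $0$, Lubinsky (2009, Theorems 1.1 and 2.1 and Remark (b) in Section 1) gives
$$p^{-1}\mathcal K_p(y/p,z/p)\to\frac{\sin(y-z)}{\pi K(0)(y-z)}$$
locally uniformly on $\mathbb C^2$. Differentiation yields
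$$p^{-1}\int\phi^K_\nu\phi^K_{\nu'}K\,du\to\boldsymbol\Gamma_{\nu\nu'}/K(0). \tag{2.5}$$
The claim follows from $|K(u)-K(0)|\le C\omega(u)$ and (2.3). □

**Proof of Theorem 2: reduction.** For nonrandom $Q$, Theorem 1(a) gives
$$E\xi(Q)^2\le CN^{-1}\int Q^2d\mu . \tag{2.6}$$
On the polynomials of degree at most $p$ in $L^2(K\,du)$, the Gram operator of $\mu$ is $f(x)I+O(h)$. Therefore
$$\int(\phi_\nu-\phi^K_\nu/f(x))^2d\mu=o(p). \tag{2.7}$$
For the expansion in Theorem 2, it is thus enough to prove
$$\xi(\hat\phi_\nu-\phi_\nu)=o_P(\sqrt{p/N}). \tag{2.8}$$

By passing to subsequences we may assume that $p$ is constant or tends to infinity. If it is constant, the moments of $\hat\mu-\mu$ tend to zero in probability by Theorem 1(a). So do the coefficients of $\hat\phi_\nu-\phi_\nu$, and the theorem follows from (2.6). From now on $p\to\infty$.

**Three facts about polynomials.** Write $u=\sin\theta$ with $|\theta|\le\pi/2$, and $\Delta=\sqrt{1-u^2}=\cos\theta$. Functions and sets in the variable $u$ are also regarded as functions and sets in $\theta$.

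(P1) Let $R$ be a trigonometric polynomial of degree at most $3p$ with $|R(\pi-t)|=|R(t)|$. For fixed $j$ and $A>1$,
$$p^{-j}|\partial_\theta^jR(\theta)|\le C_{j,A}\,p\int_{-\pi/2}^{\pi/2}|R(t)|(1+p|\theta-t|)^{-A}dt .$$
Indeed, $R$ is reproduced by convolution with $(2\pi)^{-1}\sum_l v(l/p)e^{ilt}$, where $v$ is smooth, compactly supported and equal to $1$ on $[-3,3]$. Poisson summation bounds this kernel and its derivatives.

(P2) Chebyshev's growth inequality gives, for $0<t\le1/2$,
$$\sup_{[-1,1]}|Q|\le e^{2t\deg Q}\sup_{\Delta\ge t}|Q|.$$

(P3) For $|y|\le1/2$ there is a polynomial $V_y$ of degree at most $p-2$ with $V_y(y)=1$ and $0\le V_y(u)\le C(1+p|u-y|)^{-2}$ on $[-1,1]$. It satisfies $V_y\ge1/2$ for $|u-y|\le c/p$. One may take $\{\sin(l\arcsin v)/(lv)\}^2$, where $v=(u-y)/2$ and $l$ is the largest odd integer not exceeding $p/2$.

**Proof of Theorem 2 under Condition 2.** Put
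$$\delta=L^{-2},\qquad t_1=L^{-1}\sqrt{p/N},\qquad t_0=L^{-4}t_1,\qquad\gamma=2\kappa+1 .$$
Divide the range of $\theta$ into $\lceil\pi p/\delta\rceil$ equal *cells* $I$. If $pt_0\ge L$, let $\mathcal E$ be the union of the cells contained in $\{\Delta\le t_0\}$. Otherwise let $\mathcal E$ be empty.

A *weight* is a function $w(u)=(|u|+t)^j$ with $1/p\le t\le1$ and $j\in\{-2,-1,0,1\}$. For a polynomial $R$ of degree at most $3p$, define
$$R^\#(\theta)^2=p\int_{-\pi/2}^{\pi/2}\frac{R(t)^2\,dt}{(1+p|\theta-t|)^{\gamma+4}},\qquad\|R\|_w^2=\sum_I\mu(I)\sup_I\{w(R^\#)^2\}.$$
By (P1), $|\partial_\theta^jR|\le C_jp^jR^\#$.

**Lemma 2.** *We have $\|R\|_w^2\le C\int wR^2d\mu$ and $\sup_{[-1,1]} R^2\le Cp^{\gamma+2}\int wR^2d\mu$.*

*Proof.* Note that $d\mu\asymp\Delta^\gamma d\theta$. The function $\tilde w=w(\Delta+1/p)^\gamma$ satisfies $\tilde w(\theta)\le(1+p|\theta-t|)^{\gamma+2}\tilde w(t)$. Both $\tilde w$ and $R^\#$ vary by bounded factors on arcs of length $1/p$. Hence Fubini's theorem gives
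$$\|R\|_w^2\le C\int\tilde w(R^\#)^2d\theta\le C\int\tilde wR^2d\theta .$$
For the same reasons, the set $\{\Delta\le\epsilon/p\}$ contributes at most a fraction $C\epsilon$ of the last integral. Fix $\epsilon$ with $C\epsilon\le1/2$. Off that set, $\tilde w\,d\theta\le Cw\,d\mu$. This proves the first bound. The second follows from $\sup R^2\le Cp\int R^2d\theta$ and $\tilde w\ge cp^{-\gamma-1}$. □

Let $\Omega_n$ be the event that $\hat\mu(\mathcal E)\le1$ and $|\hat\mu(I)-\mu(I)|\le\delta\mu(I)$ for every cell outside $\mathcal E$. On $\Omega_n$, for such a cell and any Lipschitz $g$,
$$\Big|\int_Ig\,d(\hat\mu-\mu)\Big|\le3\delta\mu(I)\sup_I(|g|+p^{-1}|\partial_\theta g|). \tag{2.9}$$

**Lemma 3.** *$P(\Omega_n)\to1$.*

*Proof.* First, $E\hat\mu(\mathcal E)\to0$. For a cell outside $\mathcal E$, let $Z_i=K(U_i)I\{U_i\in I\}/\sup_IK$, which lies in $[0,1]$, and let $\Lambda=nEZ_0$. The supremum of $K$ on a cell is comparable to its average there, so $\Lambda\ge cN|I|$, with length measured in $u$.

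If $pt_0\ge L$, then $|I|\ge ct_0\delta/p$. Otherwise $|I|\ge c\delta^2/p^2\ge c\delta^2t_0/(pL)$. In both cases
$$\Lambda\ge c(nb)^{1/2}L^{-10}.$$

There are $O(pL^2)$ cells, and for each we bound $P(|\sum Z_i-\Lambda|>\delta\Lambda)$. Under $\rho$-mixing, Lemma 8(c) gives $C_j(\delta^2\Lambda)^{-j}$ for every $j$, which suffices because $nb\ge N^\epsilon$. Under strong mixing, Lemma 8(e) gives $4e^{-cL^2}+4n\alpha(s_n)/s_n$, which suffices by Condition 2. □

The next lemma damps the ends of the window, where the design is too sparse. Let $A=\gamma+5$.

**Lemma 4.** *There is a nonrandom polynomial $\chi$ of degree $q\le Cp/L^3$ with $0\le\chi\le1$ on $[-1,1]$, such that $1-\chi\le N^{-A}$ on $\{\Delta\ge et_1\}$ and*
$$\sup_{\mathcal E}|Q\chi|\le N^{-A}\sup_{[-1,1]}|Q\chi|\qquad(\deg Q\le p+1).$$

*Proof.* If $\mathcal E$ is empty, take $\chi=1$. Otherwise let
$$k_1=\lceil1/t_1\rceil,\qquad k_2=\lceil AL\rceil,\qquad k_3=\lceil(4B+A)pt_0\rceil,$$
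with a constant $B$ chosen below. Fejér's polynomial $D(\cos t)=\{\sin k_1t/(k_1\sin t)\}^2$ satisfies $D\le(k_1\Delta)^{-2}$ and $1-D\asymp\min(1,k_1^2\Delta^2)$.

Put $\chi=(1-D^{k_2})^{k_3}$. Its degree is at most $2k_1k_2k_3\le Cp/L^3$. Where $\Delta\ge et_1$, we have $1-\chi\le k_3e^{-2k_2}\le N^{-A}$.

Next, $1-D^{k_2}\asymp\min(1,k_2k_1^2\Delta^2)$, and $k_2k_1^2t_0^2\to0$. So for a large absolute $B$, we have $\chi(u)\le e^{-k_3}\chi(u')$ whenever $\Delta(u)\le t_0$ and $\Delta(u')\ge Bt_0$. Choose $u'$ to maximize $|Q|$ on $\{\Delta\ge Bt_0\}$. Then (P2) gives the last claim with the factor $e^{4Bpt_0-k_3}\le N^{-A}$. □

Work on $\Omega_n$, and let $\deg Q\le p+1$. Apply (2.9) to $w(Q\chi)^2$ outside $\mathcal E$, and Lemma 4 on $\mathcal E$. By Lemma 2,
$$\int w(Q\chi)^2d\mu\le\int wQ^2d\hat\mu+C(\delta+p^{\gamma+4}N^{-2A})\int w(Q\chi)^2d\mu .$$
Absorbing the last term gives
$$\|Q\chi\|_w^2\le C\int w(Q\chi)^2d\mu\le C\int wQ^2d\hat\mu . \tag{2.10}$$
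In particular, $\hat\mu$ has at least $p+2$ support points. On $[-\frac12,\frac12]$ we have $\chi\ge1/2$ and $|\chi^{(j)}|\le C_jp^j$, so
$$|Q^{(j)}|\le C_jp^j(Q\chi)^\#\quad\text{on }[-\tfrac12,\tfrac12]. \tag{2.11}$$

**Lemma 5.** *On $\Omega_n$, the measure $\hat\mu$ satisfies (2.2), and hence (2.3).*

*Proof.* Let $P$ be the orthonormal polynomial of $\hat\mu$ of degree $p$ or $p+1$. Put
$$G(z)=\int\frac{P^2\,d\hat\mu}{u-z},\qquad M(t)=\operatorname{Im}G(it)=\int\frac{tP^2\,d\hat\mu}{u^2+t^2},\qquad M^*=\max_{1/p\le t\le1}M(t).$$
Use (2.10) with $w=\omega^{-2}$, keeping only the cells within $1/p$ of $0$. With (2.11) this gives
$$Q^{(\nu)}(0)^2\le Cp^{2\nu-1}\int\omega^{-2}Q^2d\hat\mu .$$
The first bound in (2.2) follows, and so does $P^{(\nu)}(0)^2\le Cp^{2\nu}M^*$. Summing $M(t)$ over dyadic $t$ gives $\int P^2\omega^{-1}d\hat\mu\le CM^*\log(ep)$. It remains to show that $M^*\le C$.

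*Step 1: zeros.* For $|y|\le1/4$ and a large constant $B$, (P3) and the definition of $\Omega_n$ give
$$\int\{B^2p^{-2}-(u-y)^2\}V_y^2\,d\hat\mu\ge(cB^2-C)p^{-3}>0 .$$
The integrand has degree at most $2p-2$, so Gauss quadrature at the zeros $x_l$ of $P$ is exact for it. The quadrature weights are positive, so some zero lies within $B/p$ of $y$. Consequently
$$\Big|\frac{P'(it)}{P(it)}\Big|\ge\sum_l\frac t{x_l^2+t^2}\ge cp,\qquad B/p\le t\le1/8. \tag{2.12}$$

*Step 2: an identity.* The polynomial $P$ is orthogonal to $\{P(u)-P(z)\}/(u-z)$ and to $\{P'(u)-P'(z)\}/(u-z)$. For nonreal $z$, therefore,
$$\frac{P'(z)}{P(z)}G(z)=\int\frac{PP'\,d\hat\mu}{u-z}=H_0(z)+H_1(z).$$
Here $H_0$ and $H_1$ are the integrals with additional factors $\psi$ and $1-\psi$. The function $\psi$ is smooth, equals $1$ on $[-\frac14,\frac14]$ and vanishes off $[-\frac12,\frac12]$.

*Step 3: the outer part.* By (2.10) and (2.11), $|H_0(z)|\le Cp/|\operatorname{Im}z|$. The left side of the identity has modulus at most $(p+1)/|\operatorname{Im}z|^2$. On the circle $|z|=1/8$ we have $|z^2-1/64|=|\operatorname{Im}z|/4$. Thus $|(z^2-1/64)^2H_1(z)|\le Cp$ on that circle. Since $H_1$ is analytic for $|z|<1/4$, the maximum principle gives $|H_1(it)|\le Cp$ for $0<t\le1/8$.

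*Step 4: the inner part.* Let $1/p\le t\le1/8$. By (2.9)–(2.11), replacing $\hat\mu$ with $\mu$ in $H_0(it)$ costs at most
$$C\delta p\int P^2\omega^{-1}d\hat\mu\le CpM^*/L .$$
The density of $\mu$ is uniformly Lipschitz on the support of $\psi$. Write $PP'=(P^2)'/2$ and integrate by parts. By (2.10), the integral against $\mu$ has modulus at most
$$C\int_{-1/2}^{1/2}\frac{P^2\,du}{u^2+t^2}\le\frac{CM(t)}t .$$

Combining these bounds with (2.12) yields
$$cpM(t)\le Cp+CM(t)/t+CpM^*/L,\qquad B/p\le t\le1/8 .$$
So $M(t)\le C+CM^*/L$ for $B'/p\le t\le1/8$, where $B'$ is a large constant. For $1/p\le t\le B'/p$ we have $M(t)\le B'M(B'/p)$, and for $t\ge1/8$ we have $M(t)\le8$. Hence $M^*\le C+CM^*/L$. As $M^*$ is finite and $L\to\infty$, the lemma follows. □

On $\Omega_n$ we also have $\int\omega^{-1}d\hat\mu\le C\log(ep)$. So Lemma 5 and the Cauchy–Schwarz inequality give $\int|\hat\phi_\nu|d\hat\mu\le C\log(ep)$.

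To prove (2.8), put $R=\hat\phi_\nu\chi$. By (2.3),
$$\xi(\hat\phi_\nu-R)^2\le CL\cdot\frac1N\sum_iK(U_i)\varepsilon_i^2\frac{(1-\chi(U_i))^2}{\omega(U_i)} .$$
The last average has mean $O(t_1^2)$. Thus $\xi(\hat\phi_\nu-R)=O_P(L^{-1/2}\sqrt{p/N})$.

Since $\deg R\le p+q$, we have $\xi(R)=\int R(\zeta+\zeta_1)d\mu$, where
$$\zeta=\sum_{j\le p-q}\xi(\pi_j)\pi_j,\qquad\zeta_1=\sum_{p-q<j\le p+q}\xi(\pi_j)\pi_j .$$
The polynomial $\chi\zeta$ has degree at most $p$, so (2.1) gives the exact decomposition
$$\xi(R)=p^{-\nu}(\chi\zeta)^{(\nu)}(0)+\int R\zeta\,d(\mu-\hat\mu)+\int R\zeta_1\,d\mu . \tag{2.13}$$
By (2.3) and (2.10), $\int\omega R^2d\mu\le CL$. Applying (2.6) to $\zeta(u)$ and $\zeta_1(u)$ at each $u$ gives
$$E\int\zeta^2\omega^{-1}d\mu\le CpL/N,\qquad E\int\zeta_1^2\omega^{-1}d\mu\le CqL/N .$$

The third term of (2.13) is therefore $O_P(L\sqrt{q/N})=O_P(L^{-1/2}\sqrt{p/N})$. In the second term, (2.9) bounds the part outside $\mathcal E$ by
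$$C\delta\|R\|_\omega\|\zeta\|_{1/\omega}=O_P(L^{-1}\sqrt{p/N}).$$
The part on $\mathcal E$ is at most $CN^{-A}\sup|R|\sup|\zeta|$, which is of smaller order by Lemma 2.

In the first term, Bernstein's inequality on $[-\frac12,\frac12]$ lets us drop $\chi$ at a cost of $CN^{-A}\sup|\zeta|$. Finally, (2.6) gives $E\{p^{-\nu}\zeta^{(\nu)}(0)-\xi(\phi_\nu)\}^2\le Cq/N$. This proves (2.8). □

**Proof of Theorem 2 under Condition 3.** Now $N/p$ may diverge arbitrarily slowly. The design may then have gaps much longer than $1/p$ throughout the window, so we cannot use $\Omega_n$. Put $c_0=K(0)f(x)$.

**Lemma 6.** *With probability tending to one $\hat\phi_\nu$ exists, and*
$$p^{-1}\int\hat\phi_\nu^2d\hat\mu\le\boldsymbol\Gamma_{\nu\nu}/c_0+o_P(1).$$

*Proof.* Fix $\eta\in(0,1/2)$, and let $B$ be a large absolute constant. Consider the arcs $A_j=\{j\le Bp\theta<j+1\}$, and put $l_j=\lceil\log(e+|j|)\rceil$.

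*Step 1: the design.* Condition on all variables except those $X_i$, $1\le i\le n$, with $i$ divisible by $k+1$. By Condition 3(iii), these $X_i$ become independent.

For an arc in $\{\Delta\ge\eta/8\}$, consider the conditional mean number of the corresponding $U_i$ in the arc. It is a sum of mixing variables, each at most $Cb$ and with mean at least $cb$. By Chebyshev's inequality it exceeds $2c_1N/p$, for some $c_1=c_1(\eta)>0$, except with probability $O(1/n)$. Since $p=o(n)$, this holds for all such arcs with probability tending to one.

Call an arc *full* if it contains at least $c_1N/p$ design points. On the event just described, Chernoff's bound shows that $l$ given arcs all fail to be full with conditional probability at most $e^{-c_1lN/(4p)}$. Moreover
$$\sum_{j\in\mathbb Z}4^{l_j}e^{-c_1l_jN/(4p)}\to0 .$$
So with probability tending to one, for every $A_j$ meeting $\{\Delta\ge\eta/4\}$, at least $l_j$ of the arcs $A_{j+2},A_{j+4},\dots,A_{j+4l_j}$ are full.

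*Step 2: polynomial growth.* Work on that event, and let $\deg Q\le p$ with $\int Q^2d\hat\mu\le1/p$. Each full arc just listed contains a point where $|Q|\le C_\eta$. Put
$$R(\theta)=Q(\sin\theta)(\cos\theta)^{2\lceil\eta p\rceil},\qquad\mathcal M=\sup_{|\theta|\le\pi/2}\frac{|R(\theta)|}{(1+p|\theta|)^4}.$$
Iterating (P1) with $j=1$ gives, for an absolute $C_1$ and all $l$,
$$|R^{(l)}(\theta)|\le(C_1p)^l(1+p|\theta|)^4\mathcal M. \tag{2.14}$$

Let $\theta\in A_j$ with $\Delta\ge\eta/4$. Interpolate $R$ at $l=l_j$ of the above points, taken from different full arcs. In units of $1/(Bp)$, these nodes are at least $1$ apart and lie within $5l$ of $\theta$. The moduli of the Lagrange coefficients at $\theta$ therefore sum to at most
$$\frac{(10l)^{l-1}}{(l-1)!}\le(10e)^l\le C(1+p|\theta|)^4 .$$
By (2.14), the interpolation error is at most
$$(5eC_1/B)^l(1+5l/B)^4(1+p|\theta|)^4\mathcal M\le\tfrac12(1+p|\theta|)^4\mathcal M,$$
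once $B$ is large enough.

Where $\Delta<\eta/4$, (P2) with $t=\eta/2$ gives $|R|\le(e/4)^{\eta p}\sup|R|\le\mathcal M/2$. Thus $\mathcal M\le C_\eta+\mathcal M/2$, so $\mathcal M\le2C_\eta$. By scaling, $\int Q^2d\hat\mu=0$ forces $Q=0$, and hence $\hat\phi_\nu$ exists.

*Step 3: compactness.* Theorem 1(a) gives $p\hat\mu([s/p,t/p])\to c_0(t-s)$ in probability. Every subsequence has a further one along which, almost surely, this convergence holds for all rational $s<t$ and the event of Step 1 eventually occurs.

Fix such an outcome, and let $Q_n$ be the multiple of $\hat\phi_\nu$ with $\int Q_n^2d\hat\mu=1/p$. Then
$$p^{-1}\int\hat\phi_\nu^2d\hat\mu=\{p^{-\nu}Q_n^{(\nu)}(0)\}^2 .$$
By symmetry and periodicity, (2.14) holds on the whole line. So every subsequence of the functions $R_n(v/p)$ has a further one that converges to some $F$, locally uniformly with all derivatives and as tempered distributions. The spectrum of $F$ lies in $[-1-2\eta,1+2\eta]$.

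The functions $Q_n(v/p)$ have the same local limit, with all derivatives. Hence $c_0\int F^2\le1$. Fourier inversion and the Cauchy–Schwarz inequality now give
$$F^{(\nu)}(0)^2\le(1+2\eta)^{2\nu+1}\boldsymbol\Gamma_{\nu\nu}/c_0 .$$
Since $\eta$ is arbitrary, the lemma follows. □

By (2.5) and (2.7), $p^{-1}\int\phi_\nu^2d\mu\to\boldsymbol\Gamma_{\nu\nu}/c_0$. The same limit holds in probability with $\hat\mu$ in place of $\mu$. Indeed, the part of $\int\phi_\nu^2d\hat\mu$ on $|u|\le1/2$ has variance $O(p^3/N)=o(p^2)$, by (2.4) and Theorem 1(a). The rest has mean $O(\log p)$, by (2.3). Therefore (2.1) and Lemma 6 yield
$$\int(\hat\phi_\nu-\phi_\nu)^2d\hat\mu=\int\hat\phi_\nu^2d\hat\mu-2\int\phi_\nu^2d\mu+\int\phi_\nu^2d\hat\mu=o_P(p). \tag{2.15}$$

Let $J_h=[x-h,x+h]$, and let $\Pi=\sum_{i=1}^n\delta_{X_i}I\{X_i\in J_h\}$ be the unordered local design.

**Lemma 7.** *Let $D$ be measurable with $\int D(y,\Pi')^2\,\Pi'(dy)\le1$ for every finite configuration $\Pi'$. Put $d_i=D(X_i,\Pi)I\{X_i\in J_h\}$. Then $E(\sum_id_i\varepsilon_i)^2\le C$, uniformly in $D$.*

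*Proof.* Let $\mathcal G_i$ be generated by all $W_j$ and all $X_j$ with $j\ne i$. Let $\lambda_i(y)$ be the density on $J$ of $X_i$ given $\mathcal G_i$, and put
$$a_i(y)=\frac{\lambda_i(y)I\{X_i\notin J_h\}}{P(X_i\notin J_h|\mathcal G_i)} .$$
This is bounded, since the denominator is $1-O(h)$. For an integrable function $\Phi$ of the sequence $\{(X_j,W_j)\}$, let $\Phi^{i\to y}$ be its value when $X_i$ is replaced by $y$. Conditioning on $\mathcal G_i$ gives
$$E[\Phi;X_i\in J_h]=\int_{J_h}E[a_i(y)\Phi^{i\to y}]\,dy. \tag{2.16}$$
Let $e_i(y)=\varepsilon_i^{i\to y}$. By (2.16), for almost every $y\in J_h$,
$$Ea_i=f(y),\qquad Ea_ie_i=0,\qquad Ea_i(e_i^2-\sigma^2(y))=0,\qquad Ea_ie_i^8\le C .$$

The variables $a_i,e_i$ involve only times within $k$ of $i$. When $a_i(y)\ne0$, the replacement turns $\Pi$ into $\Pi+\delta_y$, *which does not depend on $i$*. Put
$$\Psi=\sum_{|i-j|>k}a_i(y)e_i(y)a_j(z)e_j(z),\qquad\Lambda=\sum_{|i-j|>k}a_i(y)a_j(z),$$
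and $D_2=D(y,\Pi+\delta_y+\delta_z)D(z,\Pi+\delta_y+\delta_z)$. Two applications of (2.16) give
$$\sum_{|i-j|>k}Ed_id_j\varepsilon_i\varepsilon_j=\iint_{J_h^2}ED_2\Psi,\qquad\iint_{J_h^2}ED_2^2\Lambda=\sum_{|i-j|>k}Ed_i^2d_j^2\le1 .$$
So the first sum has modulus at most $\{\iint E(\Psi^2/\Lambda)\}^{1/2}$, with $0/0=0$.

Up to $O(n)$ terms bounded in $L^2$, $\Psi$ is a product of two centered sums. Hence $E\Psi^2\le Cn^2$ by Lemma 8(c) or (d). The eighth moment bounds there, applied to $\sum a_i$, show that $\Lambda\ge cn^2$ outside an event of probability $O(n^{-4})$. On that exceptional event we use
$$\Psi^2/\Lambda\le\sum_ia_i(y)e_i(y)^2\sum_ja_j(z)e_j(z)^2,$$
whose right side has $L^2$ norm $O(n^2)$. It follows that $E(\Psi^2/\Lambda)\le C$.

The terms with $|i-j|\le k$ contribute at most $(2k+1)E\sum d_i^2\varepsilon_i^2$. Here $\sum d_i^2\sigma^2(X_i)\le C$. Put $\Psi_1=\sum a_i(e_i^2-\sigma^2(y))$ and $\Lambda_1=\sum a_i$. One application of (2.16), together with $\sum d_i^4\le1$, gives
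$$\Big|E\sum d_i^2(\varepsilon_i^2-\sigma^2(X_i))\Big|^2\le\int_{J_h}E(\Psi_1^2/\Lambda_1)\,dy .$$
The integrand is bounded by the same argument. Namely, $E\Psi_1^2\le Cn$, and $\Lambda_1\ge cn$ outside an event of probability $O(n^{-4})$. On that event we use $\Psi_1^2/\Lambda_1\le\sum a_i(e_i^2-\sigma^2(y))^2$, which has $L^2$ norm $O(n)$. □

The numbers $K(U_i)(\hat\phi_\nu-\phi_\nu)(U_i)$ are values of one function of $(X_i,\Pi)$. Normalize them to have unit sum of squares, taking $D=0$ if they all vanish or are undefined. Lemma 7 and (2.15) give $N\xi(\hat\phi_\nu-\phi_\nu)=o_P(\sqrt{Np})$, which is (2.8). Lemma 6 and the Cauchy–Schwarz inequality give $\int|\hat\phi_\nu|d\hat\mu=O_P(\sqrt p)$. This completes the proof of Theorem 2. □

## 3 Joint Asymptotic Normality for Diverging Degree

### 3.1 Main results

**Theorem 3.** *Assume Condition 1, $h\to0$ and $p=o(nh)$. Suppose that $p$ is bounded, or that Condition 2 holds, or that Condition 3 holds. Then*
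$$\sqrt{nh/p}\;\boldsymbol V_p^{-1/2}\boldsymbol T_n\xrightarrow{\mathcal L}N\Big(0,\frac{\sigma^2(x)}{f(x)}\boldsymbol I\Big).$$
*If also $p\to\infty$, then $\sqrt{nh/p}\;\boldsymbol T_n\xrightarrow{\mathcal L}N(0,\sigma^2(x)\boldsymbol\Gamma/f(x))$.*

**Remark 1.** For fixed $p=d$ this is the limit law in Theorem 4 of Masry and Fan, whose bias term comes from a Taylor expansion of $\hat m_*$. For large $p$, the effective bandwidth is $h/p$ and the limit is free of $K$.

**Remark 2.** Under geometric strong mixing, Condition 2 holds if $p\le nh/(\log n)^{35}$. If $\alpha(\ell)=O(\ell^{-a})$, $h\asymp n^{-\gamma_1}$ and $p\asymp n^{\gamma_2}$ with $\gamma_1+\gamma_2<1$, it holds when
$$a>\frac{1+\gamma_1+3\gamma_2}{1-\gamma_1-\gamma_2}.$$
At $\gamma_2=0$ this is the exponent in Remark 1 of Masry and Fan. We do not know whether Condition 1 alone suffices for all $p=o(nh)$.

**Remark 3.** Suppose $p\ge\sqrt NL^2$. With probability tending to one, no $U_i$ lies in $[1-1/(NL),1]$. The Chebyshev polynomial of degree $p$ for the rest of the window is then bounded by one on the data, while its $L^2(\mu)$ norm exceeds every power of $N$. Thus Theorem 3 covers a range in which the design matrix and its mean are not even comparable.

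Under undersmoothing, we may center at the true derivatives.

**Theorem 4.** *In Theorem 3, suppose also that $m$ is Hölder of order $s>d$ on $J$, that $p\ge s$, and that $\sqrt{nb}\,\mathcal L_nb^s\to0$. Then $\hat m_*^{(\nu)}$ may be replaced by $m^{(\nu)}(x)$. In particular, if $p\to\infty$,*
$$\sqrt{n(h/p)^{2\nu+1}}\,\big(\hat m^{(\nu)}-m^{(\nu)}(x)\big)\xrightarrow{\mathcal L}N\Big(0,\frac{\sigma^2(x)}{\pi(2\nu+1)f(x)}\Big),\qquad \nu\le d.$$

The next result shows that the range $p=o(nh)$ cannot be enlarged for any design allowed by Condition 3.

**Theorem 5.** *Assume Conditions 1(i) and 3(iii), $h\to0$ and $nh\to\infty$. Let the $\varepsilon_i$ be independent $N(0,1)$ variables, independent of the design. Suppose that $p/(nh)\not\to0$ and that the fit is unique with probability tending to one. Then $\sqrt{nh/p}\;T_{n,0}$ does not converge in law to a normal distribution.*

**Example 1.** a) Let $\{X_i\}$ be a Gaussian ARMA series with positive spectral density. Let $Y_i=\psi(X_{i+k})$, with $k\ge1$ and $\psi$ of polynomial growth. This covers $k$-step conditional moments and distribution functions. Subtracting a small constant from the spectral density represents $X_i$ as $W_i$ plus independent Gaussian white noise, where $\{W_i\}$ is again ARMA. Conditions 1(ii)–(iv) and 3 hold, so Theorem 3 applies for every $p=o(nh)$.

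b) If $\{X_i\}$ is a Markov chain of order $k$, take $W_i$ constant. Condition 3(iii) then asks only that $X_0$, given its $2k$ neighbors, have a bounded density on $J$.

c) For independent pairs, write $Y_i$ as a function of $X_i$ and an independent uniform variable $W_i$. Given Condition 1, Condition 3 reduces to its moment bound.

### 3.2 Proofs

**Proof of Theorem 3.** Pass to a subsequence along which $p$ is constant or tends to infinity. Then $\boldsymbol V_p$ has a positive definite limit $\boldsymbol V$. Let $g=\sum c_\nu g_\nu$ and $v=\sigma^2(x)f(x)\boldsymbol c^T\boldsymbol V\boldsymbol c$. By Theorem 2 and the Cramér–Wold device, we must show that
$$(nb)^{-1/2}\sum_{i=1}^ng(U_i)\varepsilon_i\xrightarrow{\mathcal L}N(0,v).$$

From (2.2) and (2.3), $\|g\|_2^2\le C/p$ and $\|g\|_1\le C\log(ep)/p$. If $p\to\infty$, then $\int_{|u|>1/2}g^2=o(1/p)$, and Theorem 1(a) lets us discard this part of $g$. In either case we may therefore take $g$ bounded, by (2.4).

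Put $M=\min\{\log n,(nb)^{1/4}\}$ and
$$Z_i=g(U_i)\big[\varepsilon_iI\{|\varepsilon_i|\le M\}-E(\varepsilon_iI\{|\varepsilon_i|\le M\}|X_i)\big].$$
By Condition 1(ii) and Theorem 1(a), this truncation changes the sum by a term of variance $o(nb)$. We have
$$|Z_i|\le CM,\qquad EZ_0^2=b(v+o(1)),\qquad\sum_{\ell\ge1}|EZ_0Z_\ell|=o(b). \tag{3.1}$$

Form alternating large and small blocks of lengths $r$ and $s$. Under $\rho$-mixing take $r=\lfloor n^{3/4}\rfloor$ and $s=\lfloor n^{1/2}\rfloor$. Under strong mixing take $r=\lfloor n^{1/3-\epsilon}\rfloor$ and $s=\lfloor n^{1/3-2\epsilon}\rfloor$, with $\epsilon$ small. Then $(n/r)\alpha(s)\to0$, because $\alpha(\ell)=O(1/\ell)$ in the first case and $a>2$ in the second.

By (3.1), the small blocks and the incomplete block are negligible. By Lemma 8(b), the large blocks may be treated as independent. Each has variance $rb(v+o(1))$. It remains to verify Lindeberg's condition for $B_n=\sum_{i=1}^rZ_i$.

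Under $\rho$-mixing, Lemma 8(c) gives
$$\frac nr\,\frac{EB_n^4}{(nb)^2}\le C\Big(\frac rn+\frac{M^2}{nb}\Big)\to0 .$$

Under strong mixing, if $b\ge n^{-1/3}$ then $|B_n|\le CrM=o(\sqrt{nb})$, and the condition is trivial. Suppose $b<n^{-1/3}$, and fix $t>0$. On the event $|B_n|>t\sqrt{nb}$ we have
$$\sum Z_i^2\le CM\sum|Z_i|\le\tfrac12\Big(\sum|Z_i|\Big)^2,$$
so $B_n^2\le2\sum_{i\ne j}|Z_iZ_j|$. By Condition 1(iii),
$$\frac1{rb}E\big[B_n^2;|B_n|>t\sqrt{nb}\big]\le\frac{Crh^2\|g\|_1^2}{b}\le Crb\log^2n\to0 .\qquad\square$$

**Proof of Theorem 4.** Let $m_h(u)=m(x+hu)$, and let $Q_j$ be its best uniform approximation of degree $j$ on $[-1,1]$. Jackson's theorem gives $\sup|m_h-Q_j|\le C(h/j)^s$ for $j\ge s$. Apply Bernstein's inequality to the differences $Q_{2^{l+1}p}-Q_{2^lp}$ and sum over $l\ge0$. Since $s>\nu$, this gives $p^{-\nu}|(m_h-Q_p)^{(\nu)}(0)|\le Cb^s$. By (2.1) and Theorem 2,
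$$b^\nu(\hat m_*^{(\nu)}-m^{(\nu)}(x))=\int\hat\phi_\nu(m_h-Q_p)d\hat\mu-p^{-\nu}(m_h-Q_p)^{(\nu)}(0)=O_P(\mathcal L_nb^s).\qquad\square$$

**Proof of Theorem 5.** Pass to a subsequence along which $nb$ is bounded, so that $p\to\infty$. Write $T_{n,0}=\sum w_i\varepsilon_i$, where the sums in this proof run over $|U_i|\le1$. Given the design, $\sqrt{nb}\,T_{n,0}$ is centered normal with variance $v_n=nb\sum w_i^2$. By the continuity theorem for Laplace transforms, a normal limit would force $v_n$ to converge in probability to a constant.

Fix $M>1$, and let $G$ be the event that no $U_i$ lies in $[-M/p,M/p]$. Condition 3(iii) gives $P(G)\ge(1-CMb)^n\ge c_M>0$. Conditioning each $X_i$ on the other regressors and using (P3) gives
$$E\Big[\sum V_0(U_i)^2\,\Big|\,G\Big]\le CnbM^{-3},$$
with $C$ independent of $M$.

By (2.1), $\sum w_iV_0(U_i)=1$. The Cauchy–Schwarz and Markov inequalities then show that $v_n\ge cM^3$ with probability at least $c_M/2-o(1)$. Since $M$ is arbitrary, $v_n$ cannot converge in probability to a constant. □

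**Lemma 8 (known inequalities).** *Let $\{Z_i\}$ be stationary and centered, and let $\Sigma_n=Z_1+\dots+Z_n$. The constants below depend only on the exponents and the bounds on the mixing coefficients.*

a) (Davydov; see Hall and Heyde, 1980, Corollary A.2.) *If $\xi_1$ and $\xi_2$ are measurable with respect to a past and a future separated by $\ell$, and $\tau>2$, then*
$$|\operatorname{cov}(\xi_1,\xi_2)|\le8\alpha(\ell)^{1-2/\tau}\|\xi_1\|_\tau\|\xi_2\|_\tau.$$

b) (Volkonskii and Rozanov, 1959.) *If $\xi_1,\dots,\xi_l$ have modulus at most one and depend on successive blocks separated by at least $s$, then*
$$\Big|E\prod\xi_j-\prod E\xi_j\Big|\le16(l-1)\alpha(s).$$

c) (Shao, 1995, Theorem 1.1.) *If $\sum\rho(\ell)<\infty$ and $j\ge2$, then*
$$E|\Sigma_n|^j\le C\{(nEZ_0^2)^{j/2}+nE|Z_0|^j\}.$$

d) (Shao and Yu, 1996, Theorem 4.1.) *If $\alpha(\ell)=O(\ell^{-a})$ with $a>4$, then*
$$E\Sigma_n^4\le Cn^2\|Z_0\|_8^4,\qquad E\Sigma_n^8\le Cn^4\|Z_0\|_\infty^8.$$

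e) (Liebscher, 1996, Theorem 2.1.) *If $|Z_i|\le1$, $1\le s\le n$ and $t>4s$, then*
$$P(|\Sigma_n|>t)\le4\exp\Big(-\frac{t^2}{64nsEZ_0^2+3ts}\Big)+\frac{4n}s\alpha(s).$$
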